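\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{pro}{Problem}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Eb}{\bar{\mathbb E}}
\newcommand{\Pb}{\bar{\mathbb P}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}

\title{Forward-Backward Jump Diffusions with Observation Noise:\\
The Exact Moment Condition on the Jumps for the Maximum Principle}
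\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study partially observed control of a forward-backward system driven by Brownian motions and a Poisson random measure with finite intensity $\nu$. The control domain is convex. The coefficients are Lipschitz, continuously differentiable and possibly random, the observation drift and the correlated diffusion coefficient are bounded, and the costs grow at most quadratically. Let $C,L\ge 1$ be functions in $L^2(\nu)$ that bound the growth and the derivative of the jump coefficient. Meng's necessary maximum principle for this model assumes $C,L\in L^4(\nu)$. We prove that the principle holds for all such problems if and only if
\[
\int_E C(e)^2L(e)^2\,\nu(de)<\infty .
\]
In particular, if $C=L$ has an infinite fourth moment, there is a linear system with a bounded sensor whose unique optimal control violates the principle. Without the backward equation the exact condition is $\int C^2L\,d\nu<\infty$. For deterministic coefficients, second moments are enough.
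\end{abstract}

\section{Introduction}

Maximum principles for partially observed systems have been developed under a variety of integrability conditions; see for instance \cite{Tang,Xiao,WWX,MST,Meng,ZS,QYCZ,XY}. For Brownian forward-backward systems with correlated state and observation noises, Wang, Wu and Xiong \cite{WWX} used eighth moments of the control. Meng, Shi and Tang \cite{MST} reduced this to fourth moments. Meng \cite{Meng} then added a Poisson random measure with finite intensity $\nu$. The jump coefficient $g$ in that paper satisfies
\[
|g(t,x,u,e)|\le C(e)(1+|x|+|u|),\qquad |g_x(t,x,u,e)|+|g_u(t,x,u,e)|\le L(e),
\]
and the necessary maximum principle is stated under the condition
\begin{equation}\label{eq:four}
\int_E\big(C(e)^4+L(e)^4\big)\,\nu(de)<\infty .
\end{equation}
Later work has enlarged the model, but asks at least as much of the jumps. Zheng and Shi \cite{ZS} treat nonconvex control domains, with jump coefficients whose derivatives are bounded. Qian, Yin, Cao and Zhang \cite{QYCZ} treat forward SPDEs, with jump moments of every order. Xiong and Yang \cite{XY} treat counting observations of a forward system, with second and fourth moments.

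The state equation is already well posed when $C,L\in L^2(\nu)$. One may therefore suspect that \eqref{eq:four} is only a convenient way to apply H\"older's inequality to the likelihood ratio. We know of no earlier result that decides this. We decide it here for the model of \cite{Meng}, under Assumptions \ref{ass:1} and \ref{ass:2} below. Fix a finite measure $\nu$ and functions $C,L\ge1$ in $L^2(\nu)$. By Theorems \ref{thm:mp} and \ref{thm:nec}, the necessary maximum principle holds throughout each of the following classes exactly under the condition shown.
\begin{center}
\begin{tabular}{lcc}
\hline
Class of problems & Exact condition & Moment if $C=L$\\
\hline
forward-backward, random coefficients & $\int C^2L^2\,d\nu<\infty$ & fourth\\
forward only, random coefficients & $\int C^2L\,d\nu<\infty$ & third\\
forward-backward, deterministic coefficients & no further condition & second\\
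\hline
\end{tabular}
\end{center}

Thus \eqref{eq:four} can be weakened when $C$ and $L$ differ. Additive jumps, for example, need only a second moment. But for $C=L$ it cannot be weakened at all. For \emph{every} $C$ with infinite fourth moment we construct a problem with linear state equations, a linear cost, a bounded $C^1$ sensor and control domain $[0,1]$. Its adjoint equation has a unique solution, which is square integrable, and its unique optimal control maximizes the conditional Hamiltonian instead of minimizing it. The only random coefficient is the terminal one, which depends on the last observation. Some dependence on the observation is unavoidable, by Theorem \ref{thm:mp}.

For Pareto jumps of index $\alpha\in(2,4)$ we also show that the critical H\"older exponent of the cost functional is $\alpha/2-1$. In that case the sensor can be smooth and can vanish near the optimal trajectory.

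The reason for the first condition is as follows. The variation of the cost contains the product of three processes: the variation of the forward state, the backward component $z_2$, and the adjoint $k$ of the backward state. After a jump with mark $e$, the first has size $L(e)$ and the second has size $C(e)$. The size of the third can be any function in $L^2(\nu)$. So the product is always integrable exactly when $CL\in L^2(\nu)$.

We take the Hamiltonian and the adjoint equation from \cite{Meng}, and like \cite{MST,Meng} we start from an exact formula for the difference of two costs. Fourth-moment estimates are not available to us. We replace them by dividing the state by a product over the jumps and moving that product into the Poisson intensity. The resulting adjoint equation has a source term that is only known to be integrable, which is outside the $L^p$ theories with $p>1$ of \cite{KP,Yao}. We solve it by duality, in the spirit of the transposition method of L\"u and Zhang \cite{LZ}.

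Section 2 states the problem and proves the weighted estimates. Section 3 computes the variation of the cost. Section 4 proves that the moment conditions are sufficient and necessary, and Section 5 concludes.

\section{Assumptions and Formulation of the Problem}

Let $T<\infty$, and let $\nu$ be a finite measure on a Polish space $E$. On a complete probability space $(\Omega,\F,\PP)$, let $W$ and $Y$ be one-dimensional Brownian motions and let $\mu$ be a Poisson random measure with intensity $dt\,\nu(de)$, all three independent. The atoms of $\mu$ are $(\tau_i,e_i)$, and $\tilde\mu=\mu-dt\,\nu(de)$. Let $\mathbb F=(\F_t)$ be the augmented filtration of $(W,Y,\mu)$, and let $(\F^Y_t)$ be that of $Y$. A subscript $t$ on an expectation means conditioning on $\F_t$. An \emph{increasing process} is nonnegative, nondecreasing, adapted and c\`adl\`ag. The constant $K$ may change from line to line.

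We write $\theta=(y,z_1,z_2,\Lambda)\in(\R^m)^3\times L^2(\nu;\R^m)$ and $\Theta=(x,\theta,u)$, and $|\cdot|$ denotes the Hilbert norm. Coefficients are evaluated at left limits of the states. The state equation is
\begin{equation}\label{eq:state}
\left\{
\begin{aligned}
dx&=b(t,x,u)\,dt+\sigma_1(t,x,u)\,dW+\sigma_2(t,x,u)\,dW^u+\int_E g(t,x,u,e)\,\tilde\mu(dt,de),\\
dy&=f(t,\Theta)\,dt+z_1\,dW+z_2\,dW^u+\int_E\Lambda(t,e)\,\tilde\mu(dt,de),\\
x(0)&=x_0\in\R^n,\qquad y(T)=\phi(x(T)),
\end{aligned}
\right.
\end{equation}
where $W^u$ is defined by the observation equation
\begin{equation}\label{eq:obs}
dY=h(t,x,u)\,dt+dW^u,\qquad W^u(0)=0 .
\end{equation}

\begin{definition}
Let $U\subset\R^d$ be nonempty and convex. The set $\cA$ of admissible controls consists of the $U$-valued, $(\F_t^Y)$-predictable processes $u$ with $\E\int_0^T|u|^4dt<\infty$.
\end{definition}

Throughout the paper, the \emph{envelopes} $C,L:E\to[1,\infty)$ are measurable and satisfy
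\begin{equation}\label{eq:two}
\int_E(C^2+L^2)\,d\nu<\infty .
\end{equation}

\begin{ass}\label{ass:1}
The maps $b,\sigma_1,\sigma_2,h,g,f$ are jointly measurable and predictable in $(t,\omega)$, and $\phi$ is $\F_T$-measurable in $\omega$. All are continuously differentiable in the state and control variables. The maps $b,\sigma_1,f,\phi$ have uniformly linear growth, $\sigma_2$ and $h$ are bounded, and the derivatives of these six maps are bounded. Moreover,
\[
|g|\le KC(e)(1+|x|+|u|),\qquad |g_x|+|g_u|\le KL(e).
\]
\end{ass}

Substitute \eqref{eq:obs} into \eqref{eq:state}. By \eqref{eq:two}, this gives a Lipschitz forward equation followed by a Lipschitz backward equation. Hence each $u\in\cA$ determines a unique solution $\Theta^u=(x^u,\theta^u,u)$ that is square integrable under $\PP$. With $h^u=h(t,x^u,u)$, define
\[
d\rho^u=\rho^uh^u\,dY,\qquad \rho^u(0)=1,\qquad d\PP^u=\rho^u(T)\,d\PP .
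\]

We recall some standard facts. They hold under each $\PP^u$, and also under $\PP$ with $Y$ in place of $W^u$. The pair $(W,W^u)$ is an $\mathbb F$-Brownian motion and $\mu$ is an $\mathbb F$-Poisson measure with intensity $\nu$. The increments of $W$, $W^u$ and $\mu$ after time $t$ are independent of one another and of $\F_t$. Every local martingale is a constant plus stochastic integrals against $W$, $W^u$ and $\tilde\mu$ \cite[Theorems III.4.34 and III.5.24]{JS}. A backward equation with square integrable data $(\xi,\Psi)$, where the generator $\Psi$ is Lipschitz in $\theta$, has a unique square integrable solution $\theta$. If $\theta'$ is a square integrable solution for data $(\xi',\Psi')$, then
\begin{equation}\label{eq:bsde}
|y(t)-y'(t)|^2+\E^u_t\int_t^T|\theta-\theta'|^2ds
\le K\,\E^u_t\Big[|\xi-\xi'|^2+\int_t^T|(\Psi-\Psi')(s,\theta')|^2ds\Big];
\end{equation}
see \cite{TL,BBP}. We also use the corresponding $L^2$ estimates for Lipschitz forward equations.

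Call $w:E\to[1,\infty)$ a \emph{weight} if $\int w\,d\nu<\infty$. For a weight $w$, put
\[
\Pi^w(t)=\prod_{\tau_i\le t}w(e_i),\qquad
\mathcal E^w(t)=\Pi^w(t)\exp\Big(-t\int_E(w-1)\,d\nu\Big),\qquad d\PP_w=\mathcal E^w(T)\,d\PP .
\]
Under $\PP_w$, with expectation $\E_w$, the pair $(W,Y)$ is still a Brownian motion and $\mu$ has intensity $w\nu$. In particular, an admissible control has the same law under $\PP_w$ as under $\PP$.

\begin{definition}
A family of nonnegative random variables is \emph{tame} if it is bounded in $L^\beta(\PP_w)$ for each $\beta<\infty$ and each weight $w$. A family of increasing processes is tame if the family of its terminal values is tame.
\end{definition}

Sums, products and positive powers of tame families are tame. The number of jumps $\mu((0,T]\times E)$ is tame.

\begin{lemma}\label{lem:tilt}
Let $D$ and $w$ be weights, let $\beta\ge2$, and let $\eta\ge0$ be predictable. Suppose that
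\[
dX=a_0\,dt+a_1\,dW+a_2\,dY+\int_Ea_3(t,e)\,\tilde\mu(dt,de),
\]
where
\[
|a_0|+|a_1|+|a_2|+\sup_e\frac{|a_3(t,e)|}{D(e)}\le K\big(|X(t-)|+\eta(t)\Pi^D(t-)\big).
\]
Then, with $K'$ depending only on $K,T,\nu,\beta,D,w$ and the dimension,
\[
\E_w\sup_{t\le T}\Big|\frac{X(t)}{\Pi^D(t)}\Big|^\beta\le K'\Big(|X(0)|^\beta+\E_w\int_0^T\eta^\beta dt\Big).
\]
\end{lemma}

\begin{proof}
Let $\hat X=X/\Pi^D$. Between jumps, its drift is $(a_0-\int a_3\,d\nu)/\Pi^D$ and its diffusion coefficients are $a_1/\Pi^D$ and $a_2/\Pi^D$. At an atom $(t,e)$,
\[
|\hat X(t)|\le\frac{|X(t-)|+|a_3(t,e)|}{D(e)\Pi^D(t-)}\le(1+K)\big(|\hat X(t-)|+\eta(t)\big).
\]
So $\hat X$ is a sum of integrals against $dt$, $dW$, $dY$ and $\mu$ whose integrands are bounded by $K'(|\hat X(t-)|+\eta(t))$, uniformly in $e$. Under $\PP_w$ the intensity of $\mu$ is finite. Stop $\hat X$ when its norm first exceeds a given level. The Burkholder--Davis--Gundy and Kunita inequalities \cite{Kunita} give, for the stopped process,
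\[
\E_w\sup_{s\le t}|\hat X(s)|^\beta\le K'|X(0)|^\beta+K'\int_0^t\E_w\Big[\sup_{s'\le s}|\hat X(s')|^\beta+\eta(s)^\beta\Big]ds .
\]
Apply Gronwall's lemma and let the level tend to infinity.
\end{proof}

Since $h$ is bounded, the lemma also applies with $dW^u$ in place of $dY$. The next lemma is a classical consequence of optional projection.

\begin{lemma}\label{lem:proj}
Let $\xi\ge0$ be progressively measurable. For $j=1,2$, let $c_j\ge0$ be adapted and c\`adl\`ag, and let $\zeta_j\ge0$ be integrable. Suppose that $\E_t\int_t^T\xi\,ds\le\sum_jc_j(t)\E_t\zeta_j$ for every $t$. Then every increasing process $A$, with $A(0-)=0$, satisfies
\[
\E\int_0^TA\,\xi\,dt\le\sum_j\E\Big[\zeta_j\int_{[0,T]}c_j\,dA\Big].
\]
The same holds under each $\PP^u$.
\end{lemma}

\begin{proof}
Both sides of the hypothesis have c\`adl\`ag versions, so it holds for all $t$ simultaneously. We have $\int_0^TA\xi\,dt=\int_{[0,T]}(\int_t^T\xi\,ds)\,dA(t)$. In the expectation of an integral against $dA$, a nonnegative process may be replaced by its optional projection \cite[VI.57]{DM}. Apply this to $\int_t^T\xi\,ds$ and to $c_j(t)\zeta_j$.
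\end{proof}

Put $\Xi^u=1+\sup_{t\le T}|x^u(t)|+(\int_0^T|u|^2dt)^{1/2}$.

\begin{lemma}\label{lem:state}
Under Assumption \ref{ass:1}, the family $\{\sup_t(\rho^u+1/\rho^u):u\in\cA\}$ is tame. For $u,\bar u\in\cA$ and every increasing process $A$,
\begin{equation}\label{eq:energy}
\E^{\bar u}\Big[\int_0^TA\,(1+|\Theta^u|^2)\,dt+A(T)(1+|x^u(T)|^2)\Big]\le K\,\E^{\bar u}\big[A(T)(\Xi^u)^2\big].
\end{equation}
If $D$ is a weight with $\int C^2D\,d\nu<\infty$ and $N$ ranges over a tame family of random variables, then
\begin{equation}\label{eq:moment}
\E^{\bar u}\big[N\,\Pi^D(T)(\Xi^u)^2\big]\le K\Big(1+\E\int_0^T|u|^4dt\Big)^{1/2},
\end{equation}
where $K$ depends on $D$ and on the family, but not on $u$ or $\bar u$.
\end{lemma}

\begin{proof}
The first assertion is Lemma \ref{lem:tilt} with $D=1$ and $\eta=0$. The same lemma, with $D=C$ and $\eta=1+|u|$, gives
\[
\E_w\big(\Xi^u/\Pi^C(T)\big)^4\le K\Big(1+\E\int_0^T|u|^4dt\Big)
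\]
for each weight $w$. Taking $w=C^2D$, we have
\[
\E\big[N\Pi^D(T)(\Xi^u)^2\big]=\exp\Big(T\int_E(w-1)\,d\nu\Big)\,\E_w\big[N(\Xi^u/\Pi^C(T))^2\big].
\]
The Cauchy--Schwarz inequality yields \eqref{eq:moment} under $\PP$. Multiplying $N$ by the tame variable $\rho^{\bar u}(T)$ yields it under $\PP^{\bar u}$.

By \eqref{eq:bsde} with $\theta'=0$, we have $\E_t\int_t^T(1+|\Theta^u|^2)ds\le K\E_t(\Xi^u)^2$. Lemma \ref{lem:proj} then gives \eqref{eq:energy} under $\PP$. The choice $A(t)=\sup_{s\le t}\rho^{\bar u}(s)$ shows that the solution is also square integrable under $\PP^{\bar u}$. Under that measure the backward equation is driven by $(W,W^{\bar u},\tilde\mu)$ and has the Lipschitz generator $f-z_2(h^u-h^{\bar u})$. Repeating the argument there proves \eqref{eq:energy}.
\end{proof}

The cost functional is
\begin{equation}\label{eq:cost}
J(u)=\E^u\Big[\int_0^Tl(t,\Theta^u)\,dt+\Phi(x^u(T))\Big]+\gamma(y^u(0)).
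\end{equation}

\begin{ass}\label{ass:2}
The map $l$ is predictable in $(t,\omega)$, $\Phi$ is $\F_T$-measurable in $\omega$, and $\gamma$ is deterministic. They are continuously differentiable in the remaining variables. Uniformly in $(t,\omega)$, they have at most quadratic growth and their gradients have at most linear growth.
\end{ass}

By Lemma \ref{lem:state} with $D=1$, the cost is finite on $\cA$.

\begin{pro}\label{pro}
Minimize \eqref{eq:cost} over $u\in\cA$, subject to \eqref{eq:state} and \eqref{eq:obs}.
\end{pro}

Assumptions \ref{ass:1} and \ref{ass:2} are in force from now on. We call the problem \emph{forward} if $f=0$ and $\phi=0$, so that $\theta^u=0$. We say that \emph{the coefficients do not depend on $Y$} if the measurability requirements of both assumptions hold for the filtration of $(W,\mu)$. This includes deterministic coefficients.

\section{Variation of the Cost Functional}

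Fix $\bar u\in\cA$. Write $\Pb=\PP^{\bar u}$, $\Eb=\E^{\bar u}$, $B=W^{\bar u}$ and $\Xi=\Xi^{\bar u}$. A bar on a state or a coefficient means evaluation along $\bar u$. For a second control $u$, write $\delta x=x^u-\bar x$, $\delta h=h^u-\bar h$, and so on. Following \cite{Meng}, define the Hamiltonian
\[
\cH=l+\la b,p\ra+\la\sigma_1,q_1\ra+\la\sigma_2,q_2\ra+\int_E\la g,q_3\ra\,d\nu+\la f,k\ra+Rh
\]
and the adjoint equation
\begin{equation}\label{eq:adj}
\left\{
\begin{aligned}
dr&=-\bar l\,dt+R_1\,dW+R_2\,dB+\int_ER_3\,\tilde\mu(dt,de),\\
dk&=-\bar\cH_y\,dt-\bar\cH_{z_1}dW-\bar\cH_{z_2}dB-\int_E\bar\cH_\Lambda\,\tilde\mu(dt,de),\\
dp&=-\bar\cH_x\,dt+q_1\,dW+q_2\,dB+\int_Eq_3\,\tilde\mu(dt,de),\\
r(T)&=\bar\Phi,\qquad k(0)=-\bar\gamma_y,\qquad p(T)=\bar\Phi_x-\bar\phi_x^\top k(T).
\end{aligned}
\right.
\end{equation}
Here $\cH$ is differentiated with $R$ fixed, and is then evaluated along $\bar\Theta$ with
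\[
R=R_2-\la\bar\sigma_2,p\ra-\la\bar z_2,k\ra .
\]

\begin{definition}\label{def:adj}
An \emph{adjoint process} is a solution of \eqref{eq:adj} such that $\Eb\sup_t|k|^2<\infty$, the processes $r$ and $p$ are of class (D) under $\Pb$, and $\bar\cH_x,\bar\cH_u\in L^1(dt\otimes d\Pb)$.
\end{definition}

The first two equations need no further hypothesis. The equation for $k$ is linear and Lipschitz, with square integrable source terms. The process $r+\int_0^\cdot\bar l\,dt$ must be the martingale
\[
M(t)=\Eb_t\Big[\int_0^T\bar l\,ds+\bar\Phi\Big],
\]
and its representation determines $R_1,R_2,R_3$. The process $p$ will be constructed in Theorem \ref{thm:var}.

\begin{lemma}\label{lem:R}
Let $D$ be a weight with $\int C^2D\,d\nu<\infty$. Then $\Eb\int_0^TN\Pi^D|R_2|\,dt$ is bounded when $N$ ranges over a tame family of increasing processes. If $\psi$ is predictable with $|\psi|\le N\Pi^D$ for a tame $N$, and $Z=\int_0^\cdot\psi\,dB$, then
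\begin{equation}\label{eq:R}
\Eb\int_0^T\psi R_2\,dt=\Eb\Big[\int_0^TZ\,\bar l\,dt+Z(T)\bar\Phi\Big].
\end{equation}
Moreover, for every $u\in\cA$, with $\Gamma=\rho^u/\bar\rho$,
\begin{equation}\label{eq:diff}
J(u)-J(\bar u)=\Eb\Big[\int_0^T\Gamma\,(\delta l+R_2\,\delta h)\,dt+\Gamma(T)\,\delta\Phi\Big]+\delta\gamma .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:tilt}, the processes $N'(t)=\sup_{s\le t}|Z(s)|/\Pi^D(s)$ form a tame family. Clearly $\sup_{s\le t}|Z(s)|\le N'(t)\Pi^D(t)$. Let $S_i\le T$ be the first time at which $|Z|+\int_0^\cdot|\psi R_2|\,ds$ reaches $i$, or $T$ if there is none. The process
\[
M(t)Z(t\wedge S_i)-\int_0^{t\wedge S_i}\psi R_2\,ds
\]
is a local martingale of class (D). Therefore
\[
\Eb\int_0^{S_i}\psi R_2\,dt=\Eb[M(T)Z(S_i)]=\Eb\Big[\int_0^TZ(t\wedge S_i)\,\bar l\,dt+Z(S_i)\bar\Phi\Big].
\]
The integrands on the right are dominated by $N'\Pi^D|\bar l|$ and $N'(T)\Pi^D(T)|\bar\Phi|$. Their integrals are uniformly bounded by Lemma \ref{lem:state}. Taking $\psi=N(t-)\Pi^D(t-)\sgn R_2$ and using monotone convergence proves the first assertion. Dominated convergence then gives \eqref{eq:R}.

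Finally, $d\Gamma=\Gamma\,\delta h\,dB$, where $\delta h$ is bounded and $\sup_t\Gamma$ is tame. Use \eqref{eq:R} with $D=1$ and $Z=\Gamma-1$ in the identity
\[
J(u)-J(\bar u)=\Eb\Big[\int_0^T\big(\Gamma\,\delta l+(\Gamma-1)\bar l\big)dt+\Gamma(T)\,\delta\Phi+(\Gamma(T)-1)\bar\Phi\Big]+\delta\gamma .
\]
This gives \eqref{eq:diff}.
\end{proof}

For $\lambda\in(0,1]$, we say that condition $(\mathrm H_\lambda)$ holds in each of the following three cases:
\begin{enumerate}
\item[(a)] $\int C^2L^{2\lambda}\,d\nu<\infty$;
\item[(b)] the problem is forward and $\int C^2L^\lambda\,d\nu<\infty$;
\item[(c)] the coefficients do not depend on $Y$.
\end{enumerate}
In the rest of this section we write $\Pi=\Pi^L$.

\begin{lemma}\label{lem:key}
Under $(\mathrm H_\lambda)$, the quantity
\[
\Eb\int_0^TN(t)\Big(\Pi(t)^{\lambda}|R_2(t)|+\Pi(t)^{2\lambda}|\bar z_2(t)|^2\Big)dt
\]
is bounded when $N$ ranges over a tame family of increasing processes.
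\end{lemma}

\begin{proof}
In case (a), use Lemma \ref{lem:R} with $D=L^\lambda$ and Lemma \ref{lem:state} with $D=L^{2\lambda}$. In case (b), use Lemma \ref{lem:R} and $\bar z_2=0$.

In case (c) it is enough to take $\lambda=1$. We compare the system with one that is independent of the future of $B$. Fix $t$ and $u_0\in U$. For $s\ge t$, let $\mathscr G_s$ be generated by $\F_t$ and by $(W,\mu)$ up to time $s$. Solve \eqref{eq:state} on $[t,T]$, under $\Pb$ and in the filtration $(\mathscr G_s)$, with initial state $\bar x(t)$, constant control $u_0$, and $\sigma_2$ and $z_2$ set to zero. This is possible because the coefficients do not depend on $Y$. Denote the solution by $\Theta^0$.

Put $V=1+\int_0^T|\bar u|^2ds$. Since $\sigma_2$ is bounded and \eqref{eq:two} holds, the $L^2$ estimates give
\begin{align}
\Eb_t\Big[|\bar x(T)-x^0(T)|^2+\int_t^T|\bar\Theta-\Theta^0|^2ds\Big]&\le K\,\Eb_tV,\label{eq:c1}\\
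\Eb_t\Big[|x^0(T)|^2+\int_t^T|\Theta^0|^2ds\Big]&\le K(1+|\bar x(t)|^2).\label{eq:c2}
\end{align}
As $z_2^0=0$, we obtain $\Eb_t\int_t^T|\bar z_2|^2ds\le K\Eb_tV$ for every $t$. By Lemma \ref{lem:proj},
\begin{equation}\label{eq:c3}
\Eb\int_0^TN(t)\Pi(t)^2|\bar z_2|^2dt\le K\,\Eb\big[N(T)\Pi(T)^2V\big].
\end{equation}
The right side is a constant times $\E_w[\bar\rho(T)N(T)V]$ with the weight $w=L^2$. It is bounded because $\E_wV^2=\E V^2<\infty$.

Next let $Z=\int_0^\cdot\sgn R_2\,dB$ and $Z^*(s)=1+\sup_{s'\le s}|Z(s')|$. The process $Z^*$ is tame. Applying \eqref{eq:R} to $\psi=1_O1_{(t,T]}\sgn R_2$ for all $O\in\F_t$, we get
\begin{equation}\label{eq:c4}
\Eb_t\int_t^T|R_2|\,ds=\Eb_t\Big[\int_t^T(Z(s)-Z(t))\,\bar l\,ds+(Z(T)-Z(t))\bar\Phi\Big].
\end{equation}
After time $t$, the process $B$ remains a Brownian motion in the filtration $\F_s\vee\mathscr G_T$. Given $\mathscr G_T$, the increment $Z(s)-Z(t)$ thus has mean zero and variance at most $T$. So in \eqref{eq:c4} we may replace $\bar l$ by $\bar l-l(s,\Theta^0)$ and $\bar\Phi$ by $\bar\Phi-\Phi(x^0(T))$. Young's inequality gives
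\[
|Z(s)-Z(t)|\,|\bar l-l(s,\Theta^0)|\le K\Pi(t)|\bar\Theta-\Theta^0|^2+\frac K{\Pi(t)}|Z(s)-Z(t)|^2\big(1+|\bar\Theta|^2+|\Theta^0|^2\big),
\]
and the terminal term has the same bound with $x(T)$ in place of $\Theta$.

For the first summand use \eqref{eq:c1}. For the part containing $|\Theta^0|^2$, condition on $\mathscr G_T$ and use \eqref{eq:c2}. For the rest use \eqref{eq:energy} with $A=1_O1_{[t,T]}(Z^*)^2$, $O\in\F_t$. The result is
\[
\Eb_t\int_t^T|R_2|\,ds\le K\Pi(t)\,\Eb_tV+\frac K{\Pi(t)}\,\Eb_t\big[Z^*(T)^2\,\Xi^2\big].
\]
Now apply Lemma \ref{lem:proj} with $A=N\Pi$. We have $dA=\Pi(t)\,dN+N(t-)\,d\Pi$, and $\Delta\Pi/\Pi\le1$ at each jump. Hence
\[
\int_{[0,T]}\Pi\,dA\le N(T)\Pi(T)^2,\qquad
\int_{[0,T]}\frac{dA}\Pi\le N(T)\big(1+\mu((0,T]\times E)\big).
\]
The first term is handled as in \eqref{eq:c3}. The second is tame, so \eqref{eq:moment} with $D=1$ applies. This bounds $\Eb\int_0^TN\Pi|R_2|\,dt$.
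\end{proof}

\begin{theorem}[\textbf{H\"older estimate}]\label{thm:holder}
Suppose that $(\mathrm H_\lambda)$ holds. For each $\bar u\in\cA$ there is $K$ such that
\[
|J(u)-J(\bar u)|\le K\eps^\lambda
\]
whenever $u\in\cA$ and $|u-\bar u|\le\eps\le1$.
\end{theorem}

\begin{proof}
Apply Lemma \ref{lem:tilt} to $\delta x/\eps$, with $D=L$ and $\eta=1$. It gives a tame family $N^{u,\eps}$ such that, $dt\otimes d\Pb$-a.e.,
\begin{equation}\label{eq:dh}
|\delta x|+|\delta h|\le\eps N^{u,\eps}\,\Pi .
\end{equation}
Since $h$ is bounded, also $|\delta h|\le K(\eps N^{u,\eps}\Pi)^\lambda$.

Under $\Pb$, with driving noise $(W,B,\tilde\mu)$, the drift of $x^u$ is $b-\sigma_2(h-\bar h)$ and the generator of $y^u$ is $f-z_2\,\delta h$. The forward estimate gives $\Eb\sup_t|\delta x|^2\le K\eps^2$. Then \eqref{eq:bsde} and Lemma \ref{lem:key} give
\begin{equation}\label{eq:dtheta}
|\delta y(0)|^2+\Eb\int_0^T|\delta\Theta|^2dt\le K\eps^2+K\,\Eb\int_0^T|\bar z_2|^2|\delta h|^2dt\le K\eps^{2\lambda}.
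\end{equation}
Lemma \ref{lem:key} also gives $\Eb\int_0^T\Gamma|R_2\,\delta h|\,dt\le K\eps^\lambda$. Further,
\[
|\delta l|\le K(1+|\bar\Theta|+|\Theta^u|)\,|\delta\Theta|,
\]
and $\Gamma(1+|\bar\Theta|+|\Theta^u|)$ is bounded in $L^2(dt\otimes d\Pb)$ by Lemma \ref{lem:state}. So the term $\Gamma\,\delta l$ in \eqref{eq:diff} contributes at most $K\eps^\lambda$. The terms $\delta\Phi$ and $\delta\gamma$ are estimated in the same way.
\end{proof}

\begin{theorem}[\textbf{Variation formula}]\label{thm:var}
Suppose that $(\mathrm H_1)$ holds. Then each $\bar u\in\cA$ has an adjoint process such that, for every bounded $v$ with $\bar u+v\in\cA$,
\begin{equation}\label{eq:var}
\lim_{\eps\downarrow0}\frac{J(\bar u+\eps v)-J(\bar u)}\eps=\Eb\int_0^T\la\bar\cH_u,v\ra\,dt .
\end{equation}
\end{theorem}

\begin{proof}
We may assume $|v|\le1$. Let $u=\bar u+\eps v$. Convergence in measure and in $L^\beta$ refers to $dt\otimes d\Pb$ unless another measure is named.

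\emph{Step 1: the derivative exists.} For $\iota=x,u$, put $\hat b_\iota=\bar b_\iota-\bar\sigma_2\bar h_\iota^\top$. For a predictable input $a=(a_0,a_1,a_2,a_3)$, let $X^a$ solve
\begin{equation}\label{eq:Xa}
\begin{aligned}
dX={}&(\hat b_xX+a_0)\,dt+(\bar\sigma_{1,x}X+a_1)\,dW+(\bar\sigma_{2,x}X+a_2)\,dB\\
&+\int_E(\bar g_xX(t-)+a_3)\,\tilde\mu(dt,de),\qquad X(0)=0 .
\end{aligned}
\end{equation}
Let $x^1$ be the solution for the input $(\hat b_uv,\bar\sigma_{1,u}v,\bar\sigma_{2,u}v,\bar g_uv)$. The quotient $\delta x/\eps$ solves the same equation with the derivatives averaged along a segment. The $L^2$ estimate and dominated convergence, which uses $L\in L^2(\nu)$, give $\Eb\sup_t|\delta x/\eps-x^1|^2\to0$. Consequently, in measure,
\[
\delta h/\eps\to h^1:=\la\bar h_x,x^1\ra+\la\bar h_u,v\ra,\qquad \Gamma\to1 .
\]

By Lemma \ref{lem:key}, the measure
\[
d\mathfrak m=\big(\Pi(t)|R_2|+\Pi(t)^2|\bar z_2|^2\big)\,dt\,d\Pb
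\]
is finite. By the same lemma and \eqref{eq:dh}, the functions $\delta h/(\eps\Pi)$ and $\Gamma\,\delta h/(\eps\Pi)$ are bounded in $L^4(\mathfrak m)$. Both converge to $h^1/\Pi$ in $\mathfrak m$-measure, hence in $L^2(\mathfrak m)$. Therefore
\begin{equation}\label{eq:conv}
\bar z_2\,\delta h/\eps\to\bar z_2h^1\ \text{ in }L^2,\qquad
\Gamma R_2\,\delta h/\eps\to R_2h^1\ \text{ in }L^1 .
\end{equation}

Let $\theta^1$ solve the linear backward equation with terminal value $\bar\phi_xx^1(T)$ and generator $\bar f_\Theta\Theta^1-\bar z_2h^1$, where $\Theta^1=(x^1,\theta^1,v)$. The quotient $\delta\theta/\eps$ has generator
\[
f^\eps_\Theta\,\frac{\delta\Theta}\eps-\frac{\delta z_2}\eps\,\delta h-\bar z_2\frac{\delta h}\eps,
\qquad f^\eps_\Theta=\int_0^1f_\Theta(t,\bar\Theta+s\,\delta\Theta)\,ds .
\]
The coefficients $f^\eps_\Theta$ and $\delta h$ are bounded. By \eqref{eq:dtheta} they converge in measure to $\bar f_\Theta$ and $0$. Also $\delta\phi/\eps\to\bar\phi_xx^1(T)$ in $L^2(\Pb)$. Thus \eqref{eq:bsde}, \eqref{eq:conv} and dominated convergence give $\delta\Theta/\eps\to\Theta^1$ in $L^2$ and $\delta y(0)/\eps\to y^1(0)$.

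Define $l^\eps_\Theta$ in the same way as $f^\eps_\Theta$. By Lemma \ref{lem:state}, $\Gamma l^\eps_\Theta$ is bounded in $L^2$. It converges to $\bar l_\Theta$ in measure, hence weakly in $L^2$. So its pairing with $\delta\Theta/\eps$ converges. The same argument applies to $\Phi$. By \eqref{eq:diff}, the limit in \eqref{eq:var} exists and equals
\[
J'=\Eb\Big[\int_0^T\big(\la\bar l_\Theta,\Theta^1\ra+R_2h^1\big)dt+\la\bar\Phi_x,x^1(T)\ra\Big]+\la\bar\gamma_y,y^1(0)\ra .
\]

\emph{Step 2: elimination of $\theta^1$.} Both $k$ and $\theta^1$ are square integrable. It\^o's formula for $\la k,y^1\ra$ gives
\[
\Eb\la k(T),\bar\phi_xx^1(T)\ra+\la\bar\gamma_y,y^1(0)\ra
=\Eb\int_0^T\big(\la k,\bar f_xx^1+\bar f_uv-\bar z_2h^1\ra-\la\bar l_\theta,\theta^1\ra\big)dt .
\]
Put $\xi=\bar\Phi_x-\bar\phi_x^\top k(T)\in L^2(\Pb)$ and, for $\iota=x,u$,
\[
F_\iota=\bar l_\iota+\bar f_\iota^\top k+(R_2-\la\bar z_2,k\ra)\,\bar h_\iota .
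\]
Then
\begin{equation}\label{eq:J2}
J'=\Eb\Big[\la\xi,x^1(T)\ra+\int_0^T\big(\la F_x,x^1\ra+\la F_u,v\ra\big)dt\Big].
\end{equation}
For $N$ in a tame family, $N\Pi$ is bounded in $L^2$ because $L^2$ is a weight, and $N\Pi\bar z_2$ is bounded in $L^2$ by Lemma \ref{lem:key}. That lemma and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:F}
\sup_N\ \Eb\int_0^TN\,\Pi\,(|F_x|+|F_u|)\,dt<\infty .
\end{equation}

\emph{Step 3: construction of $p$.} The third equation of \eqref{eq:adj} has $p(T)=\xi$ and
\[
\bar\cH_x=\hat b_x^\top p+\bar\sigma_{1,x}^\top q_1+\bar\sigma_{2,x}^\top q_2+\int_E\bar g_x^\top q_3\,d\nu+F_x .
\]
The formula for $\bar\cH_u$ is the same with $u$ in place of $x$. Replace $F_x$ by $F^i=F_x1_{\{|F_x|\le i\}}$. This gives a Lipschitz equation with a square integrable solution $\mathbf p^i=(p^i,q^i_1,q^i_2,q^i_3)$.

Let $\mathcal I$ be the set of inputs with $|a_0|,|a_1|,|a_2|\le1$ and $|a_3(t,e)|\le L(e)$. For $a\in\mathcal I$, It\^o's formula gives
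\begin{equation}\label{eq:dual}
\begin{aligned}
&\Eb\Big[\la\xi,X^a(T)\ra+\int_0^T\la F^i,X^a\ra\,dt\Big]\\
&\qquad=\Eb\int_0^T\Big(\la p^i,a_0\ra+\la q^i_1,a_1\ra+\la q^i_2,a_2\ra+\int_E\la q^i_3,a_3\ra\,d\nu\Big)dt .
\end{aligned}
\end{equation}
By Lemma \ref{lem:tilt}, $|X^a|\le N^a\Pi$ for a tame family $(N^a)_{a\in\mathcal I}$. Consider the norm
\[
\|\mathbf p\|=\Eb\int_0^T\Big(|p|+|q_1|+|q_2|+\int_EL|q_3|\,d\nu\Big)dt .
\]
Subtract \eqref{eq:dual} for $i$ and $j\ge i$, and take the supremum over $a\in\mathcal I$. We obtain
\[
\|\mathbf p^j-\mathbf p^i\|\le\Big(\Eb\int_0^T\Pi|F_x|1_{\{|F_x|>i\}}dt\Big)^{1/2}\sup_{a\in\mathcal I}\Big(\Eb\int_0^T(N^a)^2\,\Pi|F_x|\,dt\Big)^{1/2}.
\]
By \eqref{eq:F}, this tends to zero as $i\to\infty$. Let $\mathbf p=(p,q_1,q_2,q_3)$ be the limit, which does not depend on $v$. Then $\bar\cH_x$ and $\bar\cH_u$ are in $L^1$, and the approximating generators $\bar\cH^i_x$ converge to $\bar\cH_x$ in $L^1$.

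The martingales $M^i=p^i+\int_0^\cdot\bar\cH^i_x\,dt$ thus converge in $L^1(\Pb)$, at each time, to
\[
M^\infty(t)=\Eb_t\Big[\xi+\int_0^T\bar\cH_x\,ds\Big].
\]
So $p$ has the version $M^\infty-\int_0^\cdot\bar\cH_x\,dt$, which is of class (D). Let $\hat q_1,\hat q_2,\hat q_3$ be the integrands in the representation of $M^\infty$. Burkholder's weak type inequality \cite{Burk} states that $c\,\Pb([Z]_T^{1/2}>c)\le3\,\Eb|Z(T)|$ for real martingales $Z$ and $c>0$. Applied to the components of $M^i-M^\infty$, it shows that
\[
\int_0^T\big(|q_1^i-\hat q_1|^2+|q_2^i-\hat q_2|^2\big)dt+\int_0^T\!\!\int_E|q^i_3-\hat q_3|^2\mu(dt,de)\to0
\]
in probability. Hence $q_1=\hat q_1$ and $q_2=\hat q_2$. By compensation and dominated convergence,
\[
\Eb\int_0^T\!\!\int_E1\wedge|q_3^i-\hat q_3|^2\,d\nu\,dt=\Eb\int_0^T\!\!\int_E1\wedge|q_3^i-\hat q_3|^2\,\mu(dt,de)\to0,
\]
so $q_3=\hat q_3$. We have obtained an adjoint process.

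Finally, \eqref{eq:dual} passes to the limit by \eqref{eq:F}. The input of $x^1$ is a constant multiple of an element of $\mathcal I$. Inserting the resulting identity into \eqref{eq:J2} proves \eqref{eq:var}.
\end{proof}

\section{Necessary and Sufficient Moment Conditions for the Maximum Principle}

We say that \emph{the maximum principle holds at} $\bar u$ if some adjoint process satisfies
\begin{equation}\label{eq:mp}
\big\la\Eb[\bar\cH_u(t)\,|\,\F^Y_t],\,a-\bar u(t)\big\ra\ge0\quad\text{for all }a\in U,\qquad dt\otimes d\PP\text{-a.e.}
\end{equation}

\begin{theorem}[\textbf{Sufficiency of the moment conditions}]\label{thm:mp}
Let \eqref{eq:two} and Assumptions \ref{ass:1} and \ref{ass:2} hold. The maximum principle holds at every optimal control of Problem \ref{pro} in each of the following cases:
\begin{enumerate}
\item[(a)] $\int C^2L^2\,d\nu<\infty$;
\item[(b)] the problem is forward and $\int C^2L\,d\nu<\infty$;
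\item[(c)] the coefficients do not depend on $Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
These are the cases of $(\mathrm H_1)$. Let $\bar u$ be optimal, let $a\in U$, and let $O$ be an $(\F^Y_t)$-predictable set on which $\bar u$ is bounded. Theorem \ref{thm:var} with $v=(a-\bar u)1_O$ gives
\[
\Eb\int_0^T1_O\,\big\la\Eb[\bar\cH_u(t)\,|\,\F_t^Y],\,a-\bar u(t)\big\ra\,dt\ge0 .
\]
Here we take a predictable version of the conditional expectation, which exists because $\F^Y_{t-}=\F^Y_t$. As $O$ is arbitrary, the inequality in \eqref{eq:mp} holds a.e.\ for this $a$. Let $a$ run through a countable dense subset of $U$.
\end{proof}

\begin{rmk}
In \cite{Meng}, where \eqref{eq:four} is assumed, $f(\cdot,0)$ may be unbounded, subject to $V_0:=\int_0^T|f(t,0)|^2dt\in L^2(\PP)$. The proof of case (a) covers this. The growth of $f$ enters only through Lemma \ref{lem:state}, and only for weights $D\le L^2$. Add $V_0^{1/2}$ to $\Xi^u$. Since $D^2$ is now a weight,
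\[
\E[N\Pi^D(T)V_0]\le K\,(\E V_0^2)^{1/2}(\E_{D^2}N^2)^{1/2},
\]
so the lemma remains true for these weights.
\end{rmk}

We now construct the counterexamples. Let $T=1$, $U=[0,1]$ and $\sigma_1=\sigma_2=0$. Put
\[
\chi(a,e)=\begin{cases}L(e)\,a,&L(e)\le C(e),\\ \tanh(L(e)\,a),&L(e)>C(e).\end{cases}
\]
The forward state starts at $0\in\R^4$ and satisfies
\begin{equation}\label{eq:ex}
dx_1=u\,dt,\qquad dx_2=x_1\,dt,\qquad dx_3=\int_E\chi(x_1,e)\,\mu(dt,de),\qquad dx_4=\int_EC(e)\,\mu(dt,de).
\end{equation}
Moving the compensators into the drift puts this in the form \eqref{eq:state}. The observation drift is $h=h_0(x_3)$, where $h_0$ is a \emph{sensor}. By this we mean a $C^1$ function $h_0:\R\to[0,1]$ with bounded derivative that is nondecreasing on $[0,\infty)$ and has $h_0(0)=h_0'(0)=0$.

Let $\varphi=\tanh$ and $\kappa>0$, and define
\[
\zeta_j(x)=\varphi(Y(1))\,x_4^{\,j}-\kappa\,\varphi'(Y(1))\,x_2,\qquad j=1,2 .
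\]
\begin{description}
\item[Example 1.] For a weight $w\in L^2(\nu)$, take $m=1$ and
\[
f=-\int_E(w-1)\Lambda\,d\nu,\qquad\phi=\zeta_1,\qquad\gamma(y)=y,\qquad l=\Phi=0 .
\]
\item[Example 2.] Take the forward problem with $\Phi=\zeta_2$ and $l=\gamma=0$, and put $w=1$.
\end{description}
Both examples satisfy Assumptions \ref{ass:1} and \ref{ass:2} with envelopes $C$ and $L$. For Example $j$, define
\[
G(a)=\int_EC(e)^j\,w(e)\,h_0(\chi(a,e))\,\nu(de),\qquad 0\le a\le1 .
\]
This function is finite and nondecreasing.

\begin{lemma}\label{lem:ex}
Suppose that $c_0:=\inf_{0<a\le1}G(a)/a>0$ and $\kappa<c_0/64$. Then the following hold in Example $j$.
\begin{enumerate}
\item[(i)] The control $\bar u=0$ is the unique optimal control.
\item[(ii)] There is $c>0$ such that $J(\eps)-J(0)\ge c\,G(\eps/2)$ for all constant controls $\eps\in(0,1]$.
\item[(iii)] The control $\bar u=0$ has exactly one adjoint process, and in Example 1 it is square integrable. It satisfies $\Eb[\bar\cH_u(t)\,|\,\F^Y_t]<0$ a.s.\ for every $t<1$. In particular, \eqref{eq:mp} fails.
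\end{enumerate}
\end{lemma}

\begin{proof}
Let $u\in\cA$, and let $\tilde\E$ be the expectation under $\mathcal E^w(1)\,d\PP^u$. Under this measure, $W^u$ is an $\mathbb F$-Brownian motion and $\mu$ is an independent $\mathbb F$-Poisson measure with intensity $w\nu$. In Example 1, It\^o's formula shows that $\mathcal E^wy^u$ is a $\PP^u$-local martingale. It is a martingale, since both factors have square integrable suprema. So in both examples
\[
J(u)=\tilde\E\,\zeta_j(x(1)).
\]

Write $Y(1)=W^u(1)+I$, where $I=\int_0^1h_0(x_3)\,dt\in[0,1]$. The function $\varphi$ is odd and $x_4$ depends only on $\mu$. Hence $\tilde\E[\varphi(W^u(1))\,x_4(1)^j]=0$, and in particular $J(0)=0$. Since $|(\log\varphi')'|\le2$, the values of $\varphi'$ on an interval of length one differ by a factor less than $8$. It follows that
\begin{equation}\label{eq:low1}
J(u)\ge\tilde\E\Big[\varphi'(W^u(1))\Big(\frac18\,x_4(1)^jI-8\kappa\,x_2(1)\Big)\Big].
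\end{equation}

We have $0\le x_1\le1$, so all jumps of $x_3$ are nonnegative. For each atom of $\mu$, therefore,
\[
I\ge(1-\tau_i)\,h_0\big(\chi(x_1(\tau_i),e_i)\big).
\]
Also $x_4(1)^j\ge\sum_iC(e_i)^j$. Together these give
\[
x_4(1)^jI\ge\int_0^1\!\!\int_E(1-t)\,C(e)^j\,h_0(\chi(x_1(t),e))\,\mu(dt,de).
\]
Moreover $x_2(1)=\int_0^1(1-t)x_1\,dt$. Let $\pi(t)=\tilde\E_t\,\varphi'(W^u(1))$, which is continuous and strictly positive. Take optional projections in \eqref{eq:low1} and then compensate $\mu$. This yields
\[
J(u)\ge\tilde\E\int_0^1(1-t)\,\pi(t)\Big(\frac18G(x_1)-8\kappa x_1\Big)dt
\ge\Big(\frac18-\frac{8\kappa}{c_0}\Big)\,\tilde\E\int_0^1(1-t)\,\pi(t)\,G(x_1)\,dt .
\]
The right side is positive unless $x_1\equiv0$ a.s., that is, unless $u=0$ a.e. This proves (i). For $u\equiv\eps$ we have $x_1(t)=\eps t$, and $\tilde\E\pi(t)=\E\varphi'(Y(1))$ is an absolute constant. Restricting the integral to $[1/2,1]$ proves (ii).

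For (iii), note that $\bar x_1=\bar x_2=\bar x_3=0$. Thus $\bar h=0$, $\bar h_x=0$ and $\Pb=\PP$. In Example 1, $r=0$ and $k=-\mathcal E^w$. In Example 2, $k=0$. In both cases
\[
p(1)=\mathcal E^w(1)\,\nabla\zeta_j(\bar x(1))\in L^2(\PP).
\]
The last three components of $\bar\cH_x$ vanish. So $p_2,p_3,p_4$ are local martingales of class (D), and they are determined by their terminal values. In particular, $p_3$ and its martingale integrands vanish, and
\[
p_2(t)=-\kappa\,\mathcal E^w(t)\,\pi(t),\qquad\text{where }\pi(t)=\E[\varphi'(Y(1))\,|\,\F^Y_t].
\]
The first component of $\bar\cH_x$ is then $p_2$. Since $p_1(1)=0$, we get $p_1(t)=(1-t)p_2(t)$. These formulas do define an adjoint process, and in Example 1 all its components are square integrable. Finally $\bar\cH_u=p_1$, so
\[
\Eb[\bar\cH_u(t)\,|\,\F^Y_t]=-\kappa(1-t)\,\pi(t)<0 .\qedhere
\]
\end{proof}

\begin{theorem}[\textbf{Necessity of the moment conditions}]\label{thm:nec}
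Let $\nu$ be finite, and let $C,L\ge1$ satisfy \eqref{eq:two}.
\begin{enumerate}
\item[(a)] If $\int C^2L^2\,d\nu=\infty$, there is a problem satisfying Assumptions \ref{ass:1} and \ref{ass:2}, with $U=[0,1]$, whose unique optimal control violates the maximum principle. Its adjoint process is unique and square integrable. If $L\le C$, its state equations \eqref{eq:state} and its cost $J=y(0)$ are linear.
\item[(b)] If $\int C^2L\,d\nu=\infty$, there is a forward problem satisfying the same assumptions, with $U=[0,1]$, whose unique optimal control has a unique adjoint process and violates the maximum principle.
\end{enumerate}
\end{theorem}

\begin{proof}
In case (a), $CL\notin L^2(\nu)$. By the converse of the Cauchy--Schwarz inequality, there is $w_0\ge0$ in $L^2(\nu)$ with $\int CLw_0\,d\nu=\infty$. Use Example 1 with $w=1+w_0$. In case (b), use Example 2. In both cases the measure $d\nu'=C^jw\,d\nu$ is finite, and $\int L\,d\nu'=\infty$. By Lemma \ref{lem:ex}, it remains to find a sensor with $c_0>0$.

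Choose integers $1\le n_1<n_2<\cdots$ with $\int_{\{L\le n_i\}}L\,d\nu'\ge4^i$. Put $\eta_i=1/(4n_{i+1})$ and
\[
h_0(s)=\sum_{i\ge1}2^{-i}\Big(\sqrt{\tanh^2s+\eta_i^2}-\eta_i\Big).
\]
Each bracket is smooth and even, takes values in $[0,1]$, vanishes at $0$, increases strictly on $[0,\infty)$, and has derivative bounded by $1$. Hence $h_0$ is a sensor.

Let $1/n_{i+1}\le a\le1/n_i$ and $L(e)\le n_i$. Then $4\eta_i\le L(e)a\le1$. By concavity, $\tanh\tanh s\ge s/2$ on $[0,1]$. Since $\chi(a,e)\ge\tanh(L(e)a)$, the $i$th term alone gives
\[
h_0(\chi(a,e))\ge2^{-i}\Big(\frac{L(e)a}2-\eta_i\Big)\ge2^{-i-2}L(e)\,a .
\]
Integrating over $\{L\le n_i\}$, we obtain $G(a)\ge2^{i-2}a$. Thus $G(a)/a\to\infty$ as $a\downarrow0$. As $G$ is positive and nondecreasing on $(0,1]$, it follows that $c_0>0$.
\end{proof}

For power tails a smooth threshold detector is enough, and the examples also show that Theorem \ref{thm:holder} has the right exponents.

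\begin{theorem}[\textbf{Pareto jumps}]\label{thm:pareto}
Let $E=[1,\infty)$, $\nu([s,\infty))=s^{-\alpha}$ and $C(e)=L(e)=e$. Fix a nondecreasing $h_0\in C^\infty(\R)$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
\begin{enumerate}
\item[(a)] Let $2<\alpha<4$. The estimate of Theorem \ref{thm:holder} holds for all problems if $0<\lambda<\alpha/2-1$. For each $\lambda\in(\alpha/2-1,1)$, one can choose $w$ and $\kappa$ in Example 1, with this sensor, so that the conclusions of Lemma \ref{lem:ex} hold and $J(\eps)-J(0)\ge c\,\eps^\lambda$ for some $c>0$.
\item[(b)] Let $2<\alpha<3$. The estimate holds for all forward problems if $0<\lambda<\alpha-2$. In Example 2, with this sensor and small $\kappa$, the conclusions of Lemma \ref{lem:ex} hold and $J(\eps)-J(0)\ge c\,\eps^{\alpha-2}$ for some $c>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The measure $\nu$ has finite moments of all orders below $\alpha$. So $(\mathrm H_\lambda)$ holds in the ranges stated for the upper estimates.

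In Example 1 take $w=C^{\alpha-1-\lambda}$. The exponent lies in $(0,\alpha/2)$, so $w$ is a weight in $L^2(\nu)$. Since $h_0(ea)=1$ for $e\ge2/a$,
\[
G(a)\ge\int_{[2/a,\infty)}C^{\alpha-\lambda}\,d\nu=\frac\alpha\lambda\Big(\frac a2\Big)^\lambda .
\]
In Example 2 the same computation applies with $\lambda=\alpha-2$. In both cases $\lambda<1$, so $c_0>0$ and Lemma \ref{lem:ex} applies.
\end{proof}

\begin{rmk}
Replace the sensor of Theorem \ref{thm:pareto} by $h_0\equiv0$. Then $J(u)=-\kappa\,\tilde\E[\varphi'(Y(1))x_2(1)]$, so $\bar u=0$ becomes the unique \emph{maximizer} of $J$. The two problems have the same trajectory for $\bar u=0$, which lies in $\{x_3=0\}$, and the same coefficients on $\{x_3<1\}$. So a condition that uses only the coefficients near the trajectory cannot distinguish the best control of one problem from the worst control of the other. Adjoint equations of higher order would not help.
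\end{rmk}

\begin{rmk}
We have not used the fourth-moment estimates of \cite{Meng}, because two of them can fail even under \eqref{eq:four}. Take the setting of Theorem \ref{thm:pareto} with $4<\alpha<8$, and consider Example 1.

If $w\in L^2(\nu)\setminus L^4(\nu)$, then $k=-\mathcal E^w$ has no fourth moment. So the adjoint process need not lie in the space stated in \cite[Section 3]{Meng}.

Next take $w=1$, $\kappa=0$ and $u\equiv\eps$. With probability at least $c\,\eps^\alpha$, there is an atom in $[1/4,1/2]\times[8/\eps,\infty)$. On that event $h^u=1$ after time $1/2$, and so
\[
y^u(\tfrac12)-\bar y(\tfrac12)\ge\frac8\eps\Big(\psi\big(Y(\tfrac12)+\tfrac12\big)-\psi\big(Y(\tfrac12)\big)\Big),
\qquad\psi(s)=\E\,\varphi\big(s+Y(\tfrac12)\big).
\]
Since $Y$ and $\mu$ are independent under $\PP$, we get $\E|y^u(\frac12)-\bar y(\frac12)|^4\ge c\,\eps^{\alpha-4}$. This is not $O(\eps^4)$, contrary to \cite[Lemma 3.2]{Meng}. The maximum condition of that paper is nevertheless valid, by Theorem \ref{thm:mp}, with the adjoint process taken in the sense of Definition \ref{def:adj}.
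\end{rmk}

\section{Conclusion}

For a finite jump intensity and square integrable envelopes, and under Assumptions \ref{ass:1} and \ref{ass:2}, the necessary maximum principle holds for all forward-backward problems exactly when $CL\in L^2(\nu)$. It holds for all forward problems exactly when $C^2L\in L^1(\nu)$. It needs no further moment when the coefficients do not depend on the observation path. Our positive results use $\nu(E)<\infty$ through the products $\Pi^D$, and they use the boundedness of $h$ and $\sigma_2$. The exact conditions for jumps of infinite activity, for nonconvex control domains and for counting observations are not treated here.

\end{document}
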